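\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Track}{\textnormal{\textsc{Track}}}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{D-SPIDER-HC: A Decentralized Algorithm with Optimal\\ High-Confidence Gradient Cost for Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
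D-SPIDER-SFO and its successors reach an $\epsilon$-approximate stationary point of a decentralized nonconvex problem with $\cO(\epsilon^{-3})$ stochastic gradients, but only in expectation. Raising the success probability to $1-\delta$ by repetition multiplies both computation and communication by $\log(1/\delta)$. We propose D-SPIDER-HC, which avoids both multiplications under the same second-moment assumptions. For all $\epsilon$ below an explicit threshold that does not depend on $\delta$, it succeeds with probability $1-\delta$ within a fixed budget of
\[
\cO\left(\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\log^2\Big(2+\frac{L\Delta}{\sigma\epsilon}\Big)\log\frac1\delta\right)
\]
gradients, summed over all workers. Here $L$, $\Delta$ and $\sigma$ are the smoothness constant, the initial gap and the noise level. Its communication bound does not depend on $\delta$. We also prove that this gradient cost is optimal up to a universal constant among randomized algorithms, including the squared logarithm. In particular, the best failure probability attainable at the usual $\cO(\epsilon^{-3})$ cost is $\exp(-\Theta(\epsilon^{-1}/\log^2(1/\epsilon)))$.
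\end{abstract}

\section{Introduction}

Large learning problems are often split among many workers, each holding its own data. In a decentralized network the workers exchange vectors only with their neighbors, so no server has to absorb the traffic of the whole system. Such a computation is usually run once and under a fixed budget. It therefore matters how likely a single run is to succeed.

The theory of decentralized nonconvex optimization is mostly stated in expectation. \citet{lian2017} analyzed D-PSGD and \citet{tang2018} proposed D$^2$, both with gradient cost $\cO(\epsilon^{-4})$. \citet{pan2019} combined D$^2$ with the SPIDER estimator \citep{fang2018}. Their method, D-SPIDER-SFO, costs $\cO(\epsilon^{-3})$ per worker, with a constant that depends on the network and on the initial data variance among workers. \citet{sun2020} obtained the same exponent by gradient tracking, and \citet{xin2021} obtained linear speedup with a network-independent leading term. \citet{lu2021} proved lower bounds on communication, and \citet{luo2022} treated finite sums. The best bound we know in the online setting is due to \citet{chen2026}. Their method D-NSS-VR uses
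\begin{equation}\label{eq:known}
\cO\left(\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}+\frac{\sqrt n L\Delta}{\epsilon^2}+n\right)
\end{equation}
gradients on $n$ workers in total, where $\sigma$ is the mean of the local noise levels. For equal noise levels the first term cannot be improved \citep{arjevani2023}.

Less is known about the cost of success with probability $1-\delta$. \citet{ghadimi2013} repeat a method $\cO(\log(1/\delta))$ times and validate the results. \citet{fang2018} gave a high-probability version of SPIDER under almost-sure bounds on the noise and on the smoothness of each sample. \citet{cutkosky2021} and \citet{liu2023b} handle heavy tails by clipping, the latter with variance reduction. In these results a power of $\log(1/\delta)$ multiplies the leading term. For SGD with sub-Gaussian noise, \citet{liu2023a} bound the average squared gradient norm with only an additive confidence term. That result has cost $\cO(\epsilon^{-4})$ and does not identify a good iterate.

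In this paper we determine the optimal dependence on $\delta$ under the assumptions of \citet{pan2019}. Table~\ref{tab:compare} compares the results. Our contributions are the following.
\begin{enumerate}
\item We propose a high-confidence decentralized SPIDER method, D-SPIDER-HC (Theorem~\ref{thm:upper}). For constant $\delta$ its cost is \eqref{eq:known}. For smaller $\delta$, neither the $\epsilon^{-3}$ term nor the communication bound changes. Only second moments of the noise are assumed.
\item We prove that the remaining confidence term is necessary for every randomized algorithm, already in dimension one (Theorem~\ref{thm:lower}). This gives the minimax gradient cost, up to a universal constant, for all small $\epsilon$ and all $\delta\le1/16$ (Corollary~\ref{cor:minimax}). To our knowledge, this characterization is new even for one worker.
\end{enumerate}

Two ideas come from the problem of finding a biased coin among many. Our selection phase adapts the doubling tests with drifting thresholds of \citet{grossman2020}. Our lower bound adapts the slowly drifting observations that \citet{gong2023} used to prove, asymptotically, that a squared logarithm is unavoidable for infinite-armed bandits.

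\medskip\noindent
\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. The map $\clip_\rho$ is the projection onto the ball of radius $\rho$ about the origin. We set $v/\|v\|=0$ when $v=0$. The constants in our formal statements are universal. Throughout,
\[
T=\frac{L\Delta}{\epsilon^2},\qquad R=\frac{L\Delta}{\sigma\epsilon},\qquad Q=\frac\sigma\epsilon+\sqrt n,\qquad \Lambda=\ln\frac1\delta .
\]

\begin{table}[t]
\centering\small
\caption{Guarantees for small $\epsilon$. The constant $l$ of \citet{pan2019} depends on the network and on the initial data variance. The diameter $D$ and the spectral gap $\gamma$ satisfy $D=\cO(\gamma^{-1/2}\log n)$.}
\label{tab:compare}
\medskip
\begin{tabular}{l|c|c|c}
\toprule
Algorithm & Guarantee & Total gradient cost & Communication rounds\\
\midrule
D-SPIDER-SFO & expectation & $\cO(nl\sigma\epsilon^{-3})$ & $\cO(l\epsilon^{-2})$\\
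D-NSS-VR & expectation & $\cO(L\Delta\sigma\epsilon^{-3})$ & $\widetilde\cO(\gamma^{-1/2}T)$\\
D-NSS-VR, repeated & prob.\ $1-\delta$ & $\cO(L\Delta\sigma\epsilon^{-3}\Lambda)$ plus validation & $\widetilde\cO(\gamma^{-1/2}T\Lambda)$\\
D-SPIDER-HC & prob.\ $1-\delta$ & $\cO(L\Delta\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2}\Lambda\log^2(2+R))$ & $\cO(DT)$\\
\midrule
Lower bound & prob.\ $1-\delta$ & $\Omega(L\Delta\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2}\Lambda\log^2(2+R))$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Basics and Motivation}

\subsection{Decentralized Optimization Problems}\label{sec:network}

The workers $1,\dots,n$ are the vertices of a fixed connected graph of diameter $D$. Starting from a common point $x_0$, they seek a stationary point of
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\RR^d .
\]
Worker $i$ draws independent samples $\xi\sim\mathcal D_i$ and observes stochastic gradients $g_i(x;\xi)$ with $\E g_i(x;\xi)=\nabla f_i(x)$. The usual example is $g_i=\nabla F_i$ for a sample loss $F_i$. As in SPIDER, a sample may be evaluated at two points. In one communication round a worker may send one vector to each neighbor. The workers share a random seed.

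Our algorithm communicates only through \emph{averaging steps}, in which each worker supplies a vector and all workers learn the exact mean. Summing up a breadth-first spanning tree and sending the result back takes at most $2D$ rounds. A worker then handles at most two vectors per neighbor, as in one gossip step.

Suppose the network is given by a symmetric doubly stochastic matrix $W$ with $\gamma=1-\lambda_2(W)>0$. Then $D=\cO(\gamma^{-1/2}\log n)$ by the Chebyshev argument of \citet{chung1994}. Indeed, some polynomial $\pi$ of that degree has $\pi(1)=1$ and $|\pi|<1/n$ on $[-1,1-\gamma]$, so all entries of $\pi(W)$ are positive. If only multiplications by $W$ are allowed, an averaging step can instead apply $\prod_\lambda (W-\lambda I)/(1-\lambda)$, where $\lambda$ ranges over the distinct eigenvalues other than $1$. This takes at most $n-1$ rounds.

\section{D-SPIDER-HC}

We first state the assumptions and the algorithm. We then explain why confidence is cheap, and finally give the upper and lower bounds. All proofs are in the supplementary material.

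\subsection{Settings and Assumptions}

\begin{definition}\label{def:solve}
An algorithm is an $(\epsilon,\delta)$-solver with gradient cost $N$ for a class of problems if, on every problem in the class, it always makes at most $N$ stochastic gradient evaluations in total, and its output $\widetilde x$ satisfies
\[
\PP\big(\|\nabla f(\widetilde x)\|\le\epsilon\big)\ge1-\delta .
\]
\end{definition}

\begin{assumption}\label{ass}
There are known positive constants $\Delta,L,\sigma_1,\dots,\sigma_n$ with the following properties.
\begin{enumerate}
\item \textbf{Initial gap:} $f(x_0)-\inf f\le\Delta$.
\item \textbf{Average Lipschitz gradient:} $\frac1n\sum_{i}\E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
\item \textbf{Bounded variance:} $\E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_i^2$ for all $i,x$.
\end{enumerate}
We put $\sigma=\frac1n\sum_i\sigma_i$.
\end{assumption}

\begin{remark}
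These are the conditions of \citet{chen2026}. They follow from those of \citet{pan2019}, who take $\sigma_i=\sigma$ and impose item 2 on each worker separately. By Jensen's inequality, $\nabla f$ is $L$-Lipschitz. We need no bound on the data variance among workers, even at $x_0$, and no condition on the smallest eigenvalue of $W$.
\end{remark}

Assume $T\ge1$, which can be arranged by enlarging $\Delta$. The algorithm has a descent phase with parameters
\begin{equation}\label{eq:par1}
q=\lceil\min\{Q,T\}\rceil,\quad M=\Big\lceil\frac{512T}{q}\Big\rceil,\quad K=Mq,\quad \eta=\frac{\epsilon}{16L},\quad p=\Big\lceil\ln\frac4\delta\Big\rceil,
\end{equation}
and a selection phase with parameters
\begin{equation}\label{eq:par2}
H=\min\{M,8p\},\quad J=\lceil\log_2H\rceil,\quad \kappa=\frac{\epsilon}{4(J+1)},\quad \beta=16+\Big\lceil\frac{2p}{H}\Big\rceil .
\end{equation}

Both phases call Algorithm~\ref{alg:track}, a clipped SPIDER estimator that follows a path $z_0,\dots,z_{q-1}$. The path is \emph{admissible} if $z_0$ is determined before the call, each later $z_k$ is determined once $v_{k-1}$ is known, and $\|z_k-z_{k-1}\|\le\epsilon/L$. Each $v_k$ takes one averaging step. All workers therefore hold the same iterates and make the same decisions in Algorithm~\ref{alg:main}.

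\begin{algorithm}[t]
\caption{$\Track(\alpha,r,u)$ along a path $z_0,\dots,z_{q-1}$}\label{alg:track}
\begin{algorithmic}[1]
\State \textbf{Input:} accuracy $\alpha\in(0,\epsilon]$ and integers $r,u\ge1$. All samples below are fresh.
\State Set $\rho_i=50\sigma\sigma_i/\alpha$, \ $m_i=\lceil r\rho_i/(n\alpha)\rceil$, \ $\rho=q\epsilon^2/\alpha$, \ $S=\lceil r\rho/\alpha\rceil$.
\State Worker $i$ draws $4u-1$ stochastic gradients at $z_0$. Around each of them it takes the smallest closed ball containing at least $2u$ of them. Its \emph{anchor} $a_i$ is the center of the smallest such ball.
\State Worker $i$ draws $m_i$ further samples, and the network computes
\[
v_0=\frac1n\sum_{i=1}^n\Big[a_i+\frac1{m_i}\sum_{l=1}^{m_i}\clip_{\rho_i}\big(g_i(z_0;\xi_{i,l})-a_i\big)\Big].
\]
\For{$k=1,\dots,q-1$}
\State For $l=1,\dots,S$, independently draw $U_l$ uniformly from $(\frac{l-1}S,\frac lS]$ and set $i_l=\lceil nU_l\rceil$.
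\State Worker $i_l$ draws a sample $\xi_l$, and the network computes
\[
v_k=v_{k-1}+\frac1S\sum_{l=1}^S\clip_\rho\big(g_{i_l}(z_k;\xi_l)-g_{i_l}(z_{k-1};\xi_l)\big).
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{D-SPIDER-HC}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$ and the parameters \eqref{eq:par1}, \eqref{eq:par2}.
\For{$t=0,\dots,M-1$} \Comment{descent phase}
\State Run $\Track(\epsilon/256,\lceil p/M\rceil,p)$ along the \emph{epoch} $x_{tq},\dots,x_{tq+q-1}$.
\State Whenever the call produces its estimate $v$ at a point $x_k$, set $x_{k+1}=x_k-\eta v/\|v\|$.
\EndFor
\State If $M\le8p$, list all epochs as candidates. Otherwise list $H$ independent uniformly random epochs.
\State $w\gets0$
\For{each candidate $(z_0,\dots,z_{q-1})$ in the list} \Comment{selection phase}
\For{$j=0,\dots,J$}
\State $w\gets w+2^j$. If $w>7H$, \Return $x_0$.
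\State Run $\Track(\kappa/8,\beta2^j,\beta2^j)$ along the candidate. \Comment{a \emph{test} of weight $2^j$}
\State If $\min_k\|v_k\|>\epsilon/2+(2j+1)\kappa$, reject this candidate and move to the next one.
\State If $j=J$, \Return a point $z_k$ with the smallest $\|v_k\|$.
\EndFor
\EndFor
\State \Return $x_0$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The components of Algorithm~\ref{alg:track} are known. The recursion is SPIDER \citep{fang2018}, and the anchor is the robust selection rule of \citet{nemirovski1983} and \citet{hsu2016}. Clipped vector means appear in \citet{catoni2018}, and batch sizes proportional to $\sigma_i$ in \citet{chen2026}. Clipping was combined with normalized steps by \citet{cutkosky2021} and \citet{liu2023b}.
\end{remark}

\subsection{Core Idea}

The usual high-probability argument makes every gradient estimate accurate with probability $1-\delta/K$. This enlarges every batch by a factor $\log(K/\delta)$. Normalized descent needs less, namely that the \emph{average} estimation error over the run is $\cO(\epsilon)$. In the descent phase our clipping radii do not depend on $\delta$. With the usual batch sizes an epoch may be inaccurate with constant probability, but its martingale error has an exponential tail. The average over $M$ epochs is then too large with probability only $e^{-M}$. For small $\epsilon$ we have $M=\Theta(R)$, so the main batches need not grow until $\Lambda$ exceeds this order.

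A small average does not tell us which iterate to return. A random iterate may be bad with constant probability, and validating $\Lambda$ random iterates at confidence $1-\delta$ costs $\Lambda^2\sigma^2/\epsilon^2$. We test whole epochs, since SPIDER estimates all gradients of an epoch at the price of one. A surviving candidate is retested with twice as many samples and a slightly higher threshold. A late rejection then proves that one of the last two tests was wrong, so wasted work is exponentially unlikely. The $J+1$ thresholds must fit between $\epsilon/2$ and $\epsilon$. The tests thus need accuracy of order $\epsilon/J$, which produces the squared logarithm.

The budget in Definition~\ref{def:solve} is a hard one, as in \citet{pan2019}. If only the expected cost were limited, one could restart a method until its output passes a validation test. The number of restarts has a geometric tail, so imposing a hard budget on that scheme brings back the factor $\Lambda$.

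\subsection{Convergence Rate Analysis}

The analysis rests on the following description of the estimation error.

\begin{lemma}\label{lem:track}
Under Assumption~\ref{ass}, run $\Track(\alpha,r,u)$ along an admissible path, and condition on everything before the call. There are an adapted sequence of random vectors $Z_k$ and a random variable $b\ge0$ such that
\[
\|v_k-\nabla f(z_k)\|\le\|Z_k\|+b+\frac\alpha4\quad(0\le k<q),\qquad \|b\|_{L^u}\le\frac\alpha e,
\]
and
\[
\E\exp\Big(\frac{r\|Z_\nu\|}{2\alpha}\Big)\le e^{2r}\qquad\text{for every stopping time }\nu\in\{0,\dots,q-1\}.
\]
Consequently,
\begin{equation}\label{eq:uniform}
\PP\Big(\max_k\|v_k-\nabla f(z_k)\|>8\alpha\Big)\le e^{-r}+e^{-u}.
\end{equation}
The call uses $q$ averaging steps and $\cO(nu+rQ^2\epsilon^2/\alpha^2)$ gradient evaluations.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $T\ge1$ and $0<\delta\le1/2$. With probability at least $1-\delta$, the iterates and the output of Algorithm~\ref{alg:main} satisfy
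\[
\frac1K\sum_{k=0}^{K-1}\|\nabla f(x_k)\|\le\frac\epsilon8\qquad\text{and}\qquad\|\nabla f(\widetilde x)\|\le\epsilon .
\]
Every run uses $\cO(L\Delta/\epsilon^2)$ averaging steps, hence $\cO(DL\Delta/\epsilon^2)$ communication rounds. Every run uses $\cO(N_0)$ gradient evaluations in total, where
\begin{equation}\label{eq:cost}
N_0=\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sqrt nL\Delta}{\epsilon^2}+\left[\frac{\sigma^2}{\epsilon^2}\log^2(2+R)+n\Big(1+\frac TQ\Big)\right]\log\frac1\delta .
\end{equation}
If all $\sigma_i$ are equal, each worker makes $\cO(N_0/n+T)$ evaluations.
\end{theorem}

We have $\log^2(2+R)=\cO(1+R)$ and $nT/Q\le\sqrt nT$. For constant $\delta$, therefore, \eqref{eq:cost} reduces to \eqref{eq:known}. The next theorem shows that the squared logarithm belongs to the problem.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le\sigma$, $T\ge2$ and $0<\delta\le1/16$. Consider the one-dimensional problems that satisfy Assumption~\ref{ass} with $\sigma_i=\sigma$ and the same oracle at all workers. Every randomized $(\epsilon,\delta)$-solver for this class has gradient cost
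\[
\Omega\left(\frac{\sigma^2}{\epsilon^2}\,\Lambda\,\log^2\big(2+\min\{\Lambda,R\}\big)\right).
\]
This holds even if communication is free and each sample may be reused at any number of adaptively chosen points.
\end{theorem}

Let $N^*(\epsilon,\delta)$ be the least gradient cost of an $(\epsilon,\delta)$-solver for all problems, of any dimension, that satisfy Assumption~\ref{ass} with $\sigma_i=\sigma$. Here we use the SPIDER oracle model, in which each sample is evaluated at one point or at two points chosen together.

\begin{corollary}\label{cor:minimax}
Suppose that
\begin{equation}\label{eq:regime}
\epsilon\le\min\left\{\sqrt{\frac{L\Delta}2},\ \frac{\sigma}{\sqrt{2n}},\ \frac{\sigma^3}{2nL\Delta}\right\}.
\end{equation}
Then, on every connected network and for every $0<\delta\le1/16$,
\[
N^*(\epsilon,\delta)=\Theta\left(\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\log^2\Big(2+\frac{L\Delta}{\sigma\epsilon}\Big)\log\frac1\delta\right),
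\]
and D-SPIDER-HC attains this cost.
\end{corollary}

\begin{remark}
Assume \eqref{eq:regime} and $R\ge1$. The optimal cost stays $\cO(L\Delta\sigma\epsilon^{-3})$ exactly as long as $\Lambda=\cO(R/\log^2(2+R))$. At that confidence level, D-SPIDER-HC improves on repetition by a factor of order $R/\log^2(2+R)$, in gradients and in averaging steps. If also $\epsilon\le\sigma/n$ and the $\sigma_i$ are equal, the cost per worker is $\cO(N^*/n)$, which is linear speedup.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} also gives a mean-square guarantee. Since $K\le514T$, every run satisfies $\|\nabla f(\widetilde x)\|\le\sqrt{2L\Delta}+L\eta K\le34T\epsilon$. Taking $\delta=(34T)^{-2}$ gives $\E\|\nabla f(\widetilde x)\|^2\le2\epsilon^2$. The confidence term in \eqref{eq:cost} is then of lower order as $\epsilon\to0$.
\end{remark}

\section{Conclusion}

We have strengthened the $\cO(\epsilon^{-3})$ guarantee for decentralized SPIDER from a bound in expectation to a bound with an optimally small failure probability. No stronger noise assumption is needed, and the communication bound does not depend on the confidence level. Two questions remain. We do not claim that \eqref{eq:cost} is tight outside the range \eqref{eq:regime}. Also, our algorithm uses exact averaging on a fixed graph, and we have not analyzed a version with a single gossip step per iteration.

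\clearpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

This supplement proves the results of the paper in order. The lower bound for the $\epsilon^{-3}$ term is quoted from the literature as Proposition~\ref{prop:arjevani}, and is used only in Corollary~\ref{cor:minimax}.

\section{Basics}

For every square-integrable random vector $Y$,
\begin{equation}\label{eq:clip}
\|\E\clip_\rho Y-\E Y\|\le\frac{\E\|Y\|^2}{4\rho},\qquad
\E\|\clip_\rho Y-\E\clip_\rho Y\|^2\le\E\|Y-\E Y\|^2 .
\end{equation}
The first inequality follows from $\|y-\clip_\rho y\|=(\|y\|-\rho)_+\le\|y\|^2/(4\rho)$. For the second, the left side is at most $\E\|\clip_\rho Y-\clip_\rho\E Y\|^2$, and $\clip_\rho$ is $1$-Lipschitz.

\begin{lemma}\label{lem:anchor}
The anchors of Algorithm~\ref{alg:track} satisfy $\E\|a_i-\nabla f_i(z_0)\|^{2u}\le(72\sigma_i^2)^u$.
\end{lemma}

\begin{proof}
Let $X$ be the $2u$-th smallest of the distances from the $4u-1$ stochastic gradients to $\nabla f_i(z_0)$. The $2u$ closest gradients are within $2X$ of each other, so the ball chosen around $a_i$ has radius at most $2X$. Two sets of $2u$ indices out of $4u-1$ must intersect. Hence $\|a_i-\nabla f_i(z_0)\|\le3X$.

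If $X>t$, at least $2u$ of the distances exceed $t$. Chebyshev's inequality and independence give
\[
\PP(X>t)\le2^{4u}(\sigma_i^2/t^2)^{2u}=(4\sigma_i^2/t^2)^{2u}.
\]
Thus $Y=X^2/(4\sigma_i^2)$ satisfies $\E Y^u\le1+\int_1^\infty uy^{u-1}y^{-2u}\,dy=2$. The moment in the lemma is therefore at most $2(36\sigma_i^2)^u\le(72\sigma_i^2)^u$.
\end{proof}

The next lemma is a form of the inequality of \citet{pinelis1994}.

\begin{lemma}\label{lem:martingale}
Let $(Z_j)$ be a finite martingale in $\RR^d$ that starts at zero. Suppose that, almost surely, its increments have norm at most $1/\theta$ and their conditional second moments sum to at most $V$. Then $\E e^{\theta\|Z_\nu\|}\le2e^{2\theta^2V}$ for every stopping time $\nu$.
\end{lemma}

\begin{proof}
The function $\phi(x)=\cosh\|x\|$ is smooth. The eigenvalues of its Hessian are $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, both at most $\phi(x)$. Also $\phi(x+y)\le e\phi(x)$ when $\|y\|\le1$. If $\E Y=0$ and $\|Y\|\le1$, Taylor's formula gives
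\[
\E\phi(x+Y)\le\phi(x)\Big(1+\frac e2\E\|Y\|^2\Big)\le\phi(x)\exp\big(2\E\|Y\|^2\big).
\]
Let $V_j$ be the sum of the first $j$ conditional second moments. Then $\phi(\theta Z_j)e^{-2\theta^2V_j}$ is a supermartingale with initial value $1$. The claim follows from optional stopping, $V_\nu\le V$ and $e^t\le2\cosh t$.
\end{proof}

\section{Proof of Lemma~\ref{lem:track}}

The vector $v_k$ is the mean of the anchors plus a sum of weighted clipped terms. Reveal the anchors first, and then the terms one at a time, each together with its index $i_l$ when it has one. Center each term at its conditional mean, and let $Z_k$ be the sum of the centered terms through step $k$. The terms of one step are independent given the history before that step.

\paragraph{Step $0$.} By \eqref{eq:clip}, the bias of $v_0$ given the anchors has norm at most
\[
b:=\frac1n\sum_{i=1}^n\frac{\sigma_i^2+\|a_i-\nabla f_i(z_0)\|^2}{4\rho_i}.
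\]
Lemma~\ref{lem:anchor} and Minkowski's inequality give
\[
\|b\|_{L^u}\le\frac1n\sum_{i=1}^n\frac{73\sigma_i^2\,\alpha}{200\sigma\sigma_i}=\frac{73}{200}\alpha\le\frac\alpha e .
\]
Each centered term has norm at most $2\rho_i/(nm_i)\le2\alpha/r$. By \eqref{eq:clip}, whatever the anchors are, the conditional second moments of these terms sum to at most
\[
\sum_{i=1}^n\frac{\sigma_i^2}{n^2m_i}\le\sum_{i=1}^n\frac{\sigma_i^2\alpha}{nr\rho_i}=\frac{\alpha^2}{50r}.
\]

\paragraph{Step $k\ge1$.} Condition on the history before this step, and let $Y_l=g_{i_l}(z_k;\xi_l)-g_{i_l}(z_{k-1};\xi_l)$. The indices satisfy $\frac1S\sum_l\PP(i_l=i)=1/n$ for every $i$. Hence
\[
\frac1S\sum_l\E Y_l=\nabla f(z_k)-\nabla f(z_{k-1}),\qquad
\frac1S\sum_l\E\|Y_l\|^2\le L^2\|z_k-z_{k-1}\|^2\le\epsilon^2 .
\]
By \eqref{eq:clip}, this step adds a bias of norm at most $\epsilon^2/(4\rho)=\alpha/(4q)$. Each centered term has norm at most $2\rho/S\le2\alpha/r$. Their conditional second moments sum to at most $\epsilon^2/S\le\alpha^2/(rq)$.

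\paragraph{The error bounds.} Adding the biases gives $\|v_k-\nabla f(z_k)\|\le\|Z_k\|+b+\alpha/4$. Lemma~\ref{lem:martingale} applies with $\theta=r/(2\alpha)$ and $V=2\alpha^2/r$, and yields
\[
\E e^{\theta\|Z_\nu\|}\le2e^r\le e^{2r}.
\]
Take $\nu$ to be the first $k$ with $\|Z_k\|>6\alpha$, or $q-1$ if there is none. Markov's inequality gives $\PP(\max_k\|Z_k\|>6\alpha)\le e^{2r-3r}=e^{-r}$. It also gives $\PP(b>\alpha)\le e^{-u}$. This proves \eqref{eq:uniform}.

\paragraph{The cost.} The number of evaluations is
\[
\sum_{i=1}^n(4u-1+m_i)+2(q-1)S\le4nu+\frac{50r\sigma^2}{\alpha^2}+2q+\frac{2rq^2\epsilon^2}{\alpha^2}.
\]
This is $\cO(nu+rQ^2\epsilon^2/\alpha^2)$, because $\sigma\le Q\epsilon$, $1\le q\le2Q$ and $\alpha\le\epsilon$. \qed

\medskip
In any one step, a worker occurs at most $S/n+2$ times among the indices $i_l$. If the $\sigma_i$ are equal, the number of evaluations made by each worker in one call is therefore
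\begin{equation}\label{eq:perworker}
\cO\Big(u+\frac{rQ^2\epsilon^2}{n\alpha^2}+q\Big).
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}

All paths used by Algorithm~\ref{alg:main} are admissible, since $\eta\le\epsilon/L$. We exclude four events, each of probability at most $e^{-p}\le\delta/4$.

\paragraph{The average estimation error.} In the descent phase $\alpha=\epsilon/256$, $r=\lceil p/M\rceil$ and $u=p$. Put $\theta=r/(2\alpha)$. For epoch $t$, let $b_t$ be the variable $b$ of Lemma~\ref{lem:track}, and let $A_t$ be the average of $\|Z_k\|$ over the epoch. By Jensen's inequality and Lemma~\ref{lem:track},
\[
\E\big[e^{\theta A_t}\mid\text{history before epoch }t\big]\le e^{2r}.
\]
Iterating over the epochs and applying Markov's inequality, we get
\[
\PP\Big(\frac1M\sum_tA_t>6\alpha\Big)\le e^{2rM-3rM}\le e^{-p}.
\]
By Minkowski's inequality, $\frac1M\sum_tb_t$ has $L^p$ norm at most $\alpha/e$. It therefore exceeds $\alpha$ with probability at most $e^{-p}$.

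Write $\widehat v_k$ for the estimate at $x_k$, and put $e_k=\widehat v_k-\nabla f(x_k)$. Outside the two events above,
\begin{equation}\label{eq:avgerr}
\frac1K\sum_{k=0}^{K-1}\|e_k\|\le8\alpha=\frac\epsilon{32}.
\end{equation}

\paragraph{Descent.} We have $\langle\nabla f(x_k),\widehat v_k/\|\widehat v_k\|\rangle\ge\|\widehat v_k\|-\|e_k\|\ge\|\nabla f(x_k)\|-2\|e_k\|$, also when $\widehat v_k=0$. Smoothness gives the standard inequality for a normalized step,
\[
f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|e_k\|+\frac{L\eta^2}2 .
\]
Sum over $k$, and use \eqref{eq:avgerr} and $K\ge512T$:
\[
\frac1K\sum_{k=0}^{K-1}\|\nabla f(x_k)\|\le\frac\Delta{\eta K}+\frac{L\eta}2+\frac\epsilon{16}\le\frac\epsilon{32}+\frac\epsilon{32}+\frac\epsilon{16}=\frac\epsilon8 .
\]
This is the first claim. From now on, condition on a descent phase for which it holds.

\paragraph{The candidates.} Define the \emph{value} of an epoch as the least value of $\|\nabla f\|$ on it. Call the epoch \emph{good} if its value is at most $\epsilon/2$. By the last display, at least three quarters of the epochs are good.

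If $M\le8p$, all epochs are listed, so at least $H/2$ candidates are good. Otherwise $H=8p$. By Hoeffding's inequality, the probability that fewer than $H/2$ candidates are good is then at most $e^{-H/8}=e^{-p}$. Condition on a list with at least $H/2$ good entries, counted with multiplicity.

\paragraph{Wrong tests.} Call a test \emph{wrong} if $\max_k\|v_k-\nabla f(z_k)\|>\kappa$. If a test is not wrong, its statistic $\min_k\|v_k\|$ is within $\kappa$ of the value of the candidate. By \eqref{eq:uniform}, a test of weight $2^j$ is wrong with conditional probability at most $2e^{-\beta2^j}$. Hence
\[
\E\big[\exp(\beta2^j\mathbf 1\{\text{the test is wrong}\})\mid\text{history before the test}\big]\le3 .
\]
Let $B$ be the total weight of the wrong tests that are performed. At most $7H$ tests are performed, so $\E e^{\beta B}\le3^{7H}\le e^{8H}$. It follows that
\[
\PP(B\ge H/2)\le e^{8H-\beta H/2}\le e^{-p}.
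\]

\paragraph{Selection succeeds when $B<H/2$.} We first show that the limit $7H$ is never exceeded. Rejections at level $0$ have total weight at most $H$. Suppose a candidate is rejected at level $j\ge1$. Its statistic was at most $\epsilon/2+(2j-1)\kappa$ at level $j-1$, and exceeds $\epsilon/2+(2j+1)\kappa$ at level $j$. The two statistics differ by more than $2\kappa$, so one of the two tests is wrong. That test has weight at least $2^{j-1}$, and all tests of this candidate together weigh less than $2^{j+1}$.

The rejected candidates therefore weigh at most $H+4B<3H$. The current candidate, including its next test, weighs less than $2^{J+1}<4H$. Thus $w\le7H$ throughout.

A good candidate can be rejected only by a wrong test, because every threshold is at least $\epsilon/2+\kappa$. Fewer than $H/2$ good candidates are therefore rejected. So the list is not exhausted, and some candidate passes level $J$. Its last test has weight $2^J\ge H>B$, and hence is not wrong. The returned point satisfies
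\[
\|\nabla f(\widetilde x)\|\le\frac\epsilon2+(2J+1)\kappa+\kappa=\epsilon .
\]

\paragraph{Communication.} Since $q\le2T$, we have $K\le512T+q\le514T$. There are at most $M+7H\le8M$ calls of $\Track$. They use at most $8K=\cO(T)$ averaging steps.

\paragraph{Gradient cost.} We have $M=\cO(1+T/Q)$ and $T/Q\le R$. By Lemma~\ref{lem:track}, the descent phase costs
\[
\cO\big(Mnp+(M+p)Q^2\big)=\cO\big(np(1+T/Q)+QT+pQ^2\big).
\]
In the selection phase, the parameters $\beta2^j$ of the tests sum to at most $7H\beta\le7(17H+2p)=\cO(p)$. This phase therefore costs $\cO(np+pQ^2(J+1)^2)$. Now $Q^2\le2\sigma^2/\epsilon^2+2n$ and $J+1=\cO(\log(2+T/Q))$, so
\[
Q^2(J+1)^2=\cO\Big(\frac{\sigma^2}{\epsilon^2}\log^2(2+R)+n\Big(1+\frac TQ\Big)\Big).
\]
Since $p=\cO(\Lambda)$, the total is $\cO(N_0)$. Summing \eqref{eq:perworker} over the calls in the same way gives $\cO(N_0/n+T)$ for each worker. \qed

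\section{Proof of Theorem~\ref{thm:lower}}

Fix an $(\epsilon,\delta)$-solver with gradient cost $N$. By translation we may assume $x_0=0$.

\paragraph{A two-point bound.} Consider $f_\pm(x)=Lx^2/2\pm2\epsilon x$ with oracle $f_\pm'(x)+\sigma\xi$, where $\xi\sim\mathcal N(0,1)$. Both problems satisfy Assumption~\ref{ass}, since their gap is $2\epsilon^2/L\le\Delta$. Their sets of $\epsilon$-approximate stationary points are disjoint.

The output is a randomized function of $N$ independent draws from $\mathcal N(\pm2\epsilon,\sigma^2)$. The Kullback--Leibler divergence between the two laws of these draws is $8N\epsilon^2/\sigma^2$. The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov2009} states that $\PP(\mathcal A)+\PP'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(\PP\|\PP')}$ for every event $\mathcal A$. It gives $2\delta\ge\frac12e^{-8N\epsilon^2/\sigma^2}$. As $\delta\le1/16$,
\begin{equation}\label{eq:twopoint}
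N\ge\frac{\sigma^2\Lambda}{16\epsilon^2}.
\end{equation}

Put $m=\min\{\Lambda,R\}$. If $m<1024$, then \eqref{eq:twopoint} proves the theorem. Assume now that $m\ge1024$, and set
\[
I=\Big\lfloor\frac12\log_2m\Big\rfloor-4,\qquad P=2^{I+4},\qquad h=\frac{3\sigma}L,\qquad s=\frac\sigma{2\epsilon}.
\]
Then $I\ge1$, $I\ge\frac1{12}\log_2m$, $P\ge32$ and $P^2\le m$.

\paragraph{The hard problems.} Let $\mathcal T$ be the set of vectors $\vartheta\in\{0,1/I,\dots,1\}^P$ with at most $P/4$ nonzero entries. Coordinates are indexed modulo $P$. For $\vartheta\in\mathcal T$ and $\xi\sim\mathcal N(0,\mathrm{Id}_P)$, let $g(\cdot\,;\xi)$ be the piecewise linear interpolation of the values
\[
g(kh;\xi)=2\epsilon\Big(\vartheta_k+s\xi_k-\frac14\mathbf 1\{k<0\}\Big),\qquad k\in\mathbb Z .
\]
Put $F(x;\xi)=\int_0^xg(y;\xi)\,dy$ and $f_\vartheta(x)=\E F(x;\xi)$. We check Assumption~\ref{ass}.

At any point, the noise is a convex combination of two independent $\mathcal N(0,\sigma^2)$ variables. Its variance is at most $\sigma^2$.

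Between consecutive knots, the slope of $g$ has second moment at most
\[
\frac{(5\epsilon/2)^2+2\sigma^2}{h^2}\le\frac{9\sigma^2}{h^2}=L^2 .
\]
Integrating the slope and using Minkowski's inequality gives $\E|g(x;\xi)-g(y;\xi)|^2\le L^2|x-y|^2$.

Finally, $f_\vartheta'\ge0$ on $[0,\infty)$, and $f_\vartheta'\le2\epsilon$ everywhere. On $(-\infty,-h]$ the derivative has period $Ph$, and its integral over one period is $2\epsilon h(\sum_{k=1}^P\vartheta_k-P/4)\le0$. Hence
\[
f_\vartheta(0)-\inf f_\vartheta\le2\epsilon(P+1)h\le\frac{12P\epsilon\sigma}L\le\frac{R\epsilon\sigma}L=\Delta,
\]
where we used $12P\le P^2\le R$.

\paragraph{Reduction to sampling coordinates.} A \emph{pull} of coordinate $k$ returns a fresh draw from $\mathcal N(\vartheta_k,s^2)$. An evaluation of $g(x;\xi)$ depends on at most two of the variables $\vartheta_k+s\xi_k$. We simulate it by pulling those that have not yet been generated for this sample, and storing them. This reproduces the oracle exactly, under any reuse of samples, with at most $2N$ pulls.

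Add dummy pulls to reach exactly $2N$. When the solver returns $\widetilde x$, let $\widetilde k=\lfloor\widetilde x/h\rfloor$, and pull each of the coordinates $\widetilde k$ and $\widetilde k+1$ another $N$ times. This defines a procedure with exactly $4N$ pulls that does not use $\vartheta$. Let $\PP_\vartheta$ be the law of its transcript, including its internal randomness.

\paragraph{A drifting source of answers.} Put $t_0=2^{-I}N$. For $t\ge0$, let $\ell(t)$ be the least $j\in\{0,\dots,I\}$ with $t\le2^jt_0$, and let $\ell(t)=I$ if there is none. Put $\mu(t)=\ell(t)/I$. Let $\QQ$ be the law of the transcript when the $t$-th pull of each coordinate returns a fresh draw from $\mathcal N(\mu(t),s^2)$.

For any transcript, let $n_k$ be the final number of pulls of coordinate $k$, and put $\widehat\vartheta_k=\mu(n_k)$. At most $4N/t_0=P/4$ coordinates have $n_k>t_0$, so $\widehat\vartheta\in\mathcal T$. Hence there is a fixed $\vartheta\in\mathcal T$ for which the event $\mathcal A=\{\widehat\vartheta=\vartheta\}$ satisfies
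\begin{equation}\label{eq:pigeon}
\QQ(\mathcal A)\ge(I+1)^{-P}.
\end{equation}
The coordinates $\widetilde k$ and $\widetilde k+1$ are pulled at least $N$ times. On $\mathcal A$ we thus have $\vartheta_{\widetilde k}=\vartheta_{\widetilde k+1}=1$, and so $f'_\vartheta(\widetilde x)\ge3\epsilon/2$. The solver fails on $\mathcal A$, which means that
\begin{equation}\label{eq:fail}
\PP_\vartheta(\mathcal A)\le\delta .
\end{equation}

\paragraph{The drift is small.} Fix a coordinate with $\ell(n_k)=l\ge1$, so that $n_k>2^{l-1}t_0$. For $j<l$, at most $2^jt_0$ positive integers $t$ have $\ell(t)=j$. Using $\sum_{i\ge1}i^22^{-i}=6$, we obtain
\begin{equation}\label{eq:drift}
\sum_{t=1}^{n_k}\big(\mu(t)-\mu(n_k)\big)^2\le\frac1{I^2}\sum_{j<l}(l-j)^22^jt_0\le\frac{6\cdot2^lt_0}{I^2}\le\frac{12n_k}{I^2}.
\end{equation}
If $\ell(n_k)=0$, the left side is zero.

\paragraph{Change of measure.} Suppose that the $i$-th pull overall is the $t_i$-th pull of coordinate $k_i$, and that it returns $y_i$. Put
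\[
c_i=\frac{\mu(t_i)-\vartheta_{k_i}}s,\qquad \omega_i=\frac{y_i-\vartheta_{k_i}}s .
\]
The $c_i$ are bounded and predictable. Under $\PP_\vartheta$, each $\omega_i$ is standard normal given the past. The likelihood ratio is
\[
\mathcal L=\frac{d\QQ}{d\PP_\vartheta}=\exp\Big(\sum_ic_i\omega_i-\frac12\sum_ic_i^2\Big),
\]
and hence
\[
\mathcal L^2=\exp\Big(2\sum_ic_i\omega_i-2\sum_ic_i^2\Big)\exp\Big(\sum_ic_i^2\Big).
\]
The first factor has mean one under $\PP_\vartheta$. On $\mathcal A$, summing \eqref{eq:drift} over $k$ gives
\[
\sum_ic_i^2\le\frac{48N}{s^2I^2}=\frac{192N\epsilon^2}{\sigma^2I^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\QQ(\mathcal A)^2\le\PP_\vartheta(\mathcal A)\,\E_\vartheta[\mathcal L^2\mathbf 1_{\mathcal A}]\le\PP_\vartheta(\mathcal A)\exp\Big(\frac{192N\epsilon^2}{\sigma^2I^2}\Big).
\]
Together with \eqref{eq:pigeon} and \eqref{eq:fail}, this yields
\[
\Lambda\le2P\ln(I+1)+\frac{192N\epsilon^2}{\sigma^2I^2}.
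\]
Since $\ln(I+1)\le I\le P/4$, the first term is at most $P^2/2\le\Lambda/2$. Therefore $N\ge\sigma^2\Lambda I^2/(384\epsilon^2)$. The bound $I\ge\frac1{12}\log_2m$ completes the proof. \qed

\section{Proof of Corollary~\ref{cor:minimax}}

We use the following result. \citet{arjevani2023} state their Theorem~3 in expectation, and derive it from this constant-probability form. The output is counted as one more query.

\begin{proposition}[\citealp{arjevani2023}, proof of Theorem~3]\label{prop:arjevani}
There are universal constants $c,C>0$ with the following property. Let $\epsilon\le\sigma$ and $R\ge C$. Consider a randomized algorithm, defined in every dimension, that evaluates each sample at one point or at two points chosen together, and makes at most $cL\Delta\sigma/\epsilon^3$ evaluations. On some problem satisfying Assumption~\ref{ass} with $n=1$, its output has gradient norm greater than $\epsilon$ with probability at least $1/2$.
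\end{proposition}

\paragraph{Upper bound.} Condition \eqref{eq:regime} gives $T\ge2$ and $n(1+R)\le\sigma^2/\epsilon^2$. In particular $\sqrt n\le\sigma/\epsilon$ and $\epsilon\le\sigma$. Since $T/Q\le R$, the two terms of \eqref{eq:cost} that involve $n$ are absorbed by the other two. Theorem~\ref{thm:upper} gives
\[
N^*=\cO\Big(\frac{\sigma^2}{\epsilon^2}\big(R+\Lambda\log^2(2+R)\big)\Big).
\]
This is the claimed expression, because $R\sigma^2/\epsilon^2=L\Delta\sigma/\epsilon^3$.

\paragraph{Lower bound.} When all workers have the same oracle, one machine can simulate the network at the same gradient cost. Hence $N^*=\Omega(R\sigma^2/\epsilon^2)$. This follows from Proposition~\ref{prop:arjevani} if $R\ge C$, and from \eqref{eq:twopoint} if $R<C$.

If $\Lambda<\sqrt R$, then $R>1$ and $\Lambda\log^2(2+R)=\cO(R)$, so this bound already suffices. If $\Lambda\ge\sqrt R$, then $\log(2+\min\{\Lambda,R\})=\Omega(\log(2+R))$. Theorem~\ref{thm:lower} then gives $N^*=\Omega(\sigma^2\epsilon^{-2}\Lambda\log^2(2+R))$. The larger of the two lower bounds is at least half their sum, which proves the corollary. \qed

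\end{document}
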